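# Generalized Quasi-Newton Algorithms with Strong Wolfe Steps on Uniformly Convex Functions: The Dimension-Free Critical Hölder Exponent Is 3/7

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the generalized quasi-Newton algorithms of Zhu and Wen on uniformly convex functions whose gradient is only $\nu$-Hölder continuous. The Broyden parameters lie in $[0,\bar\Phi]$ with $\bar\Phi<1$. If the curvature estimate is comparable to the usual secant estimate, the algorithms converge globally in every dimension for $\nu>3/7$ with the strong Wolfe search, and for $\nu>1/\sqrt5$ with the ordinary Wolfe search. For arbitrary admissible weights in the curvature estimate, $\nu>(2\sqrt7-1)/9$ suffices. The exponent $3/7$ cannot be lowered: for every $\nu<3/7$, in sufficiently high dimension, the members with Broyden parameter zero, including BFGS, can converge to a nonstationary point under strong Wolfe steps. Superlinear convergence is retained under additional smoothness near the minimizer, with normalized weights and unit trial steps.

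**Keywords:** unconstrained optimization; generalized quasi-Newton algorithm; Hölder continuous gradient; global convergence; superlinear convergence

## 1 Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n. \tag{1.1}$$

Write $g_k=\nabla f(x_k)$, $\delta_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $R_k=f_{k+1}-f_k-g_k^T\delta_k$. Classical updates satisfy $B_{k+1}\delta_k=y_k$. Yuan and Byrd [2] and Zhang, Deng and Chen [3] modified this equation by means of function values. Zhu and Wen [1] considered the general form

$$\delta_k^TB_{k+1}\delta_k=Q_k:=\theta_1\delta_k^Ty_k+2\theta_2R_k+\theta_3\gamma_k,\qquad \gamma_k=3\delta_k^Ty_k-6R_k, \tag{1.2}$$

with $\theta_i\ge0$ and $\theta_1+\theta_2>0$. Their main results concern global and superlinear convergence on uniformly convex $C^2$ functions.

The global convergence theorems of Powell [4] and of Byrd, Nocedal and Yuan [5] need a Lipschitz gradient, and so do the recent complexity bounds for BFGS [6, 7]. This assumption bounds $\|y_k\|^2/\delta_k^Ty_k$. Without it, Guo and Lewis [8] and Xie [9] proved convergence of BFGS for nonsmooth functions with special structure. Xie also showed that BFGS can fail on nondifferentiable uniformly convex functions. The DFP method can fail even on uniformly convex $C^2$ functions [10].

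In this paper we ask how much smoothness is needed when no special structure is present. Theorem 3.3 proves global convergence for a $\nu$-Hölder gradient in the following cases.

| Curvature estimate | Line search | Exponent |
|---|---|---|
| $Q_k$ comparable to $\delta_k^Ty_k$ | strong Wolfe | $\nu>3/7\approx0.429$ |
| $Q_k$ comparable to $\delta_k^Ty_k$ | Wolfe | $\nu>1/\sqrt5\approx0.447$ |
| any weights, with the safeguard of [1] | Wolfe | $\nu>(2\sqrt7-1)/9\approx0.477$ |

Theorem 4.6 shows that $3/7$ is the best threshold valid in all dimensions. We do not decide the case $\nu=3/7$, the threshold in a fixed dimension, or the exact threshold for the ordinary Wolfe search.

Section 2 states the algorithms and a matrix inequality on which the analysis rests. Section 3 proves global and superlinear convergence. Section 4 constructs the counterexample.

Throughout, $\|\cdot\|$ is the Euclidean norm and $x_*$ is the minimizer. We write $A\lesssim B$ for $A\le CB$ with $C$ independent of the iteration, and $A\asymp B$ if also $B\lesssim A$. We put

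$$p=\frac{1-\nu}{\nu},\qquad \mu=\frac{2\nu}{1+\nu}=\frac2{2+p}.$$

## 2 The Generalized Quasi-Newton Algorithms

Let $H_k=B_k^{-1}$ and

$$a_k=-g_k^T\delta_k,\quad b_k=\delta_k^Ty_k,\quad h_k=g_k^TH_kg_k,\quad \tau_k=\frac{b_k^2}{Q_k},\quad w_k=g_k+\frac{a_k}{b_k}y_k.$$

Since $B_k\delta_k$ is parallel to $g_k$, the update of [1] can be written as

$$B_{k+1}=B_k-\frac{g_kg_k^T}{h_k}+\frac{y_ky_k^T}{\tau_k}+\Phi_k\frac{w_kw_k^T}{h_k}. \tag{2.1}$$

The choice $Q_k=b_k$ gives the Broyden class, in which $\Phi_k=0$ is BFGS.

**Algorithms (I).**

Step 0: Choose $x_1$, a symmetric positive definite $B_1$, and constants $0<\alpha<1/2$, $\alpha<\beta<1$, $0\le\bar\Phi<1$. Set $k=1$.

Step 1: Stop if $g_k=0$.

Step 2: Choose $\delta_k=-\lambda_kH_kg_k$, $\lambda_k>0$, satisfying the Wolfe conditions

$$f_{k+1}\le f_k-\alpha a_k,\qquad g_{k+1}^T\delta_k\ge-\beta a_k. \tag{2.2}$$

The strong Wolfe search also requires $g_{k+1}^T\delta_k\le\beta a_k$.

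Step 3: Choose $Q_k>0$ and $\Phi_k\in[0,\bar\Phi]$, apply (2.1), increase $k$ and return to Step 1.

The rule of [1] takes $Q_k$ from (1.2), and omits $\gamma_k$ if the result is below a fixed positive multiple of $\|\delta_k\|^2$. For uniformly convex $f$ we have $\|\delta_k\|^2\lesssim R_k\le b_k$, so this rule always gives

$$\|\delta_k\|^2\lesssim Q_k\lesssim b_k. \tag{2.3}$$

The expression (1.2) equals $(\theta_1+3\theta_3)(b_k-R_k)+(\theta_1+2\theta_2-3\theta_3)R_k$. Hence $Q_k\asymp b_k$ whenever $\theta_1>0$ and $\theta_1+2\theta_2>3\theta_3$.

Powell [11] used the traces of both $B_k$ and $H_k$ for exact line searches. For inexact searches we replace $H_k$ by a reduced matrix. Define

$$u_k=\delta_k/a_k=-H_kg_k/h_k,\qquad P_k=H_k-h_ku_ku_k^T.$$

Then $P_k\succeq0$ and $P_kg_k=0$. In the next lemma the index $k$ is omitted, and $+$ stands for $k+1$.

**Lemma 2.1** The matrix $B_+$ is positive definite, and $\det B_+\ge(Qh/a^2)\det B$. If $g_+\ne0$, then

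$$h_+\le w^TPw+\tau(1-a/b)^2, \tag{2.4}$$

$$P_++h_+(u_+-u)(u_+-u)^T\preceq P+\tau uu^T. \tag{2.5}$$

Proof: Let $\Pi=I-\delta y^T/b$. For $\Phi=0$, (2.1) is the BFGS update with $y$ replaced by $(Q/b)y$. It is positive definite, with determinant $(Qh/a^2)\det B$ and inverse $\Pi P\Pi^T+\delta\delta^T/Q$. The term containing $\Phi$ is positive semidefinite, which gives the first assertion.

Put $W=w^TPw$, $\varphi=h/(h+\Phi W)$, $z=\varphi Pw$ and $r=1-a/b$. Since $w^T\delta=0$, the Sherman–Morrison formula gives

$$H_+=\Pi P'\Pi^T+\frac{\delta\delta^T}Q,\qquad P'=P-\frac{\Phi Pww^TP}{h+\Phi W}\preceq P.$$

We have $P'y=(b/a)z$, and therefore

$$H_+=P'-uz^T-zu^T+\big(\varphi W+\tau(1-r)^2\big)uu^T.$$

From $g_+=w+ry$ we obtain

$$H_+g_+=z-\varphi Wu+\tau r(1-r)u,\qquad h_+=\varphi W+\tau r^2.$$

This proves (2.4) and shows that $h_+(u_+-u)=-z-\tau ru$. Substitution in $P_+=H_+-h_+u_+u_+^T$ gives

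$$P_+=P'+\tau uu^T-h_+(u_+-u)(u_+-u)^T,$$

and (2.5) follows. ∎

## 3 The Convergence Analysis

**Assumption H** The function $f$ is continuously differentiable, and $D=\{x:f(x)\le f(x_1)\}$ is bounded and convex. For some $m>0$, $M>0$, $\nu\in(0,1]$ and all $x,x'\in D$,

$$f(x')\ge f(x)+\nabla f(x)^T(x'-x)+\tfrac m2\|x'-x\|^2,\qquad \|\nabla f(x')-\nabla f(x)\|\le M\|x'-x\|^\nu.$$

We consider infinite sequences, since termination occurs only at $x_*$. Put $c_k=\|u_k\|$.

**Lemma 3.1** If Assumption H holds and $Q_k\lesssim b_k$, then $\sum a_k<\infty$ and

$$c_k\gtrsim1,\qquad a_k\lesssim c_k^{-2},\qquad \|y_k\|^2\lesssim a_k^\mu,\qquad \|y_k\|^2/\tau_k\lesssim c_k^p. \tag{3.1}$$

Proof: Summability follows from (2.2). The first bound follows from $g_k^Tu_k=-1$, and the second from $\frac m2a_k^2c_k^2\le R_k\le a_k$.

The points $x_{k+1}$ lie in a compact subset of the interior of $D$. Hence $x'=x_{k+1}-ty_k/\|y_k\|\in D$ for $0\le t\le t_0$, with $t_0>0$ independent of $k$. Bound $f(x')$ from below by convexity at $x_k$, and from above by Hölder continuity at $x_{k+1}$. This gives $t\|y_k\|\le R_k+Mt^{1+\nu}$. Take $t=(\|y_k\|/2M)^{1/\nu}$, enlarging $M$ so that $t\le t_0$. We obtain $\|y_k\|^{2+p}\lesssim a_k$, which is the third bound.

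Finally, $b_k\ge(1-\beta)a_k$. Thus $\|y_k\|\gtrsim1/c_k$ and $\|y_k\|^2/\tau_k\lesssim\|y_k\|^2/a_k\lesssim\|y_k\|^{-p}\lesssim c_k^p$. ∎

**Lemma 3.2** Under the hypotheses of Lemma 3.1, suppose that $\tau_k\lesssim c_k^{-\kappa}$ and $Q_k\gtrsim a_k^{2-\vartheta}$, where $1\le\kappa\le2$, $\vartheta>0$ and

$$\vartheta(\kappa-p)>\kappa\max\{p-1,0\}. \tag{3.2}$$

Then $\liminf\|g_k\|=0$.

Proof: Suppose that $\|g_k\|\gtrsim1$. Since $w_k-g_k\to0$, we may discard finitely many iterations and assume $\|g_k\|^2-\Phi_k\|w_k\|^2\gtrsim1$. Put

$$S_k=\sum_{j\le k}c_j^p,\qquad U_k=\sum_{j\le k}c_j^{2-\kappa}.$$

Taking traces in (2.1) and (2.5) and summing, we get

$$\operatorname{tr}B_{k+1}+\sum_{j\le k}\frac1{h_j}\lesssim S_k,\qquad \operatorname{tr}P_{k+1}+\sum_{j\le k}h_{j+1}\|u_{j+1}-u_j\|^2\lesssim U_k. \tag{3.3}$$

The Cauchy–Schwarz inequality yields

$$c_1+\sum_{j<k}|c_{j+1}-c_j|\lesssim\sqrt{S_kU_k}. \tag{3.4}$$

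Thus $\hat c=\max_{j\le k}c_j$ satisfies $\hat c\lesssim k\hat c^{(p+2-\kappa)/2}$. Since $\kappa>p$, the quantities $\hat c$, $S_k$ and $U_k$ grow at most polynomially in $k$. By (3.3) and (2.4), so do $\operatorname{tr}B_k$, $h_k$ and $\operatorname{tr}H_k=\operatorname{tr}P_k+h_kc_k^2$. Consequently

$$|\ln\det B_j|\lesssim\ln k\qquad(j\le k+1,\ k\ge2). \tag{3.5}$$

Lemma 2.1 also gives

$$\frac{\det B_{j+1}}{\det B_j}\gtrsim h_ja_j^{-\vartheta},\qquad \frac{\det B_{j+1}}{\det B_j}\gtrsim h_jc_j^\kappa. \tag{3.6}$$

Take $k=L2^L$ with a large integer $L$, and put $s=S_k/k$ and $z=k^{-1}\sum_{j\le k}c_j$. Multiply the first inequalities in (3.6) over $j\le k$, and apply the arithmetic–geometric mean inequality to $1/h_j$ and to $a_j$. By (3.3), (3.5) and $\sum a_j<\infty$,

$$s\gtrsim k^\vartheta. \tag{3.7}$$

Now divide $1,\dots,k$ into blocks of $L\asymp\ln k$ consecutive indices. By (3.5) and the second inequality in (3.6), each block contains an index with $c_j^\kappa\lesssim1/h_j$. Every other $c_i$ in the block exceeds this $c_j$ by at most the variation of $c$ over the block. Hence (3.3), (3.4) and Jensen's inequality give

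$$z\lesssim L\big(s^{1/\kappa}+\sqrt{s\,z^{2-\kappa}}\big),$$

so that $z^\kappa\lesssim L^2s$. On the other hand, $s\le k^{\max\{p-1,0\}}z^p$. Therefore

$$s^{\kappa-p}\lesssim L^{2p}k^{\kappa\max\{p-1,0\}}.$$

As $L\to\infty$, this contradicts (3.2) and (3.7). ∎

**Theorem 3.3** If Assumption H holds, the sequence generated by the algorithms (I) converges to $x_*$ in each of the following cases.

1) $Q_k\asymp b_k$, the strong Wolfe search is used, and $\nu>3/7$.

2) $Q_k\asymp b_k$ and $\nu>1/\sqrt5$.

3) (2.3) holds and $\nu>(2\sqrt7-1)/9$.

Proof: We apply Lemma 3.2, using (3.1).

In case 1), $\tau_k\asymp Q_k\asymp a_k$, so we take $(\kappa,\vartheta)=(2,1)$.

In case 2), $\tau_k\lesssim\|y_k\|\|\delta_k\|\lesssim a_k^{(1+\mu)/2}$ and $Q_k\gtrsim a_k$, so we take $(\kappa,\vartheta)=(1+\mu,1)$.

In case 3), $\tau_k\lesssim\|y_k\|^2\lesssim a_k^\mu$ and $Q_k\gtrsim b_k^2/\|y_k\|^2\gtrsim a_k^{2-\mu}$, so we take $(\kappa,\vartheta)=(2\mu,\mu)$.

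In all cases $1<\kappa\le2$, so (3.2) holds if $p\le1$. If $p>1$, it reduces respectively to

$$7\nu>3,\qquad 5\nu^2>1,\qquad 9\nu^2+2\nu>3.$$

Thus $\liminf\|g_k\|=0$. Convexity and the monotonicity of $f_k$ give $f_k\to f(x_*)$, and uniform convexity gives $x_k\to x_*$. ∎

The local analysis uses the potential of Byrd and Nocedal [12] and the condition of Dennis and Moré [13].

**Theorem 3.4** In any case of Theorem 3.3, let $Q_k$ follow the rule of [1] with $\theta_1+\theta_2=1$, and let $\lambda_k=1$ whenever this value is acceptable. Suppose that $f$ is $C^2$ near $x_*$, with $\|\nabla^2f(x)-\nabla^2f(x_*)\|\lesssim\|x-x_*\|^\omega$ for some $\omega>0$. Then the convergence is Q-superlinear.

Proof: After a linear change of variables, $\nabla^2f(x_*)=I$. Let $\epsilon_k=\max\{\|x_k-x_*\|,\|x_{k+1}-x_*\|\}^\omega$, which tends to zero. Taylor's theorem gives $y_k=\delta_k+O(\epsilon_k\|\delta_k\|)$ and $Q_k=(1+O(\epsilon_k))\|\delta_k\|^2$. Put

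$$q_k=\frac{\delta_k^TB_k\delta_k}{\|\delta_k\|^2},\qquad \bar q_k=\frac{\|B_k\delta_k\|^2}{\delta_k^TB_k\delta_k},\qquad E_k=(\bar q_k-q_k)+(q_k-1-\ln q_k).$$

Both terms of $E_k$ are nonnegative, and $q_k\le2E_k+2$. Moreover,

$$\frac{\|w_k\|}{\sqrt{h_k}}=\sqrt{\delta_k^TB_k\delta_k}\,\Big\|\frac{y_k}{b_k}-\frac{B_k\delta_k}{\delta_k^TB_k\delta_k}\Big\|\le\sqrt{\bar q_k-q_k}+O(\epsilon_k)\sqrt{q_k}.$$

Since $\bar\Phi<1$, (2.1) and Lemma 2.1 show that $\Psi(B)=\operatorname{tr}B-\ln\det B>0$ satisfies

$$\Psi(B_{k+1})\le\Psi(B_k)-cE_k+O(\epsilon_k) \tag{3.8}$$

for large $k$ and a fixed $c>0$. Hence $\sum_{j\le k}E_j=o(k)$, and for large $k$ at least half of the indices $j\le k$ have $E_j\le1$.

At such an index $q_j/\bar q_j\gtrsim1$, that is, $a_j\gtrsim\|g_j\|\|\delta_j\|$. Since $a_j\lesssim b_j\lesssim\|\delta_j\|^2$, we get $a_j\gtrsim\|g_j\|^2\gtrsim f_j-f(x_*)$. The convergence is therefore R-linear, and $\sum\epsilon_k<\infty$. Now (3.8) gives $E_k\to0$, so

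$$\|(B_k-I)\delta_k\|^2/\|\delta_k\|^2=q_k\bar q_k-2q_k+1\to0.$$

For $d_k=-H_kg_k$ it follows that $x_k+d_k-x_*=o(\|x_k-x_*\|)$. Thus $f_k-f(x_k+d_k)=(\frac12+o(1))h_k$ and $\nabla f(x_k+d_k)^Td_k=o(h_k)$. The unit step is eventually accepted, and the assertion follows. ∎

The condition $\theta_1+\theta_2=1$ is missing from [1, Theorem 3.9], and it cannot be omitted. For $f(x)=x^2/2$ and $\rho=\theta_1+\theta_2$ close to 1, unit steps are accepted and $x_{k+1}=(1-1/\rho)x_k$ for $k\ge2$.

## 4 The Counterexample

We first construct points, gradients and matrices, and then interpolate them. The plan is as follows. During about $N$ steps, $H_k$ gains an eigenvalue of order $N$, while $B_k$ spends part of an eigenvalue of order $N^2$. One short step with $\|y\|$ about $N^{-3/2}$ then renews the latter. Hölder continuity permits this if $N^{3p/2}\gg N^2$, that is, if $\nu<3/7$. The $N$ steps are produced by the same mechanism in two fewer dimensions.

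Let $\beta_0=\min\{\beta,1-2\alpha\}$. Write $B^\circ=B-gg^T/h$ for the only singular matrix of the form $B+cgg^T$. A *run* is a sequence $(x_k,g_k,B_k)$, $0\le k\le L$, with $B_0\succ0$ and

$$B_k^\circ\delta_k=0,\quad a_k>0,\quad |g_{k+1}^T\delta_k|\le\beta_0a_k,\quad B_{k+1}=B_k^\circ+y_ky_k^T/b_k. \tag{4.1}$$

One run continues another if $g$ and $B^\circ$ agree at the junction. We may rotate a run, or *scale* it by multiplying all $x_k$ and $g_k$ by one nonzero number.

Assign values by $f_{k+1}=f_k-a_k+b_k/2$. The strong Wolfe conditions then hold. For $i<j$ put $b(i,j)=\sum_{i\le k<j}b_k$ and

$$\begin{aligned}\Delta^+(i,j)&=f_j-f_i-g_i^T(x_j-x_i)=\tfrac12b(i,j)+\sum_{i\le k<l<j}y_k^T\delta_l,\\ \Delta^-(i,j)&=f_i-f_j-g_j^T(x_i-x_j)=\tfrac12b(i,j)+\sum_{i\le k<l<j}\delta_k^Ty_l.\end{aligned} \tag{4.2}$$

A run is *regular* if, on all intervals $[i,j]$,

$$\Delta^\pm(i,j)\asymp b(i,j),\qquad \|x_j-x_i\|^2\lesssim b(i,j). \tag{4.3}$$

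In this section, implied constants never depend on the parameters $K$ and $X$ introduced below. We use four elementary facts.

**(F1)** A step with $g_+=sg$, $|s|\le\beta_0$, is called *collinear*. Its length is free, and $B_+$ can be any positive definite matrix $B+cgg^T$. If $g$ is an eigenvector, the choice $\delta=y$ sets its eigenvalue to 1.

**(F2)** A run of bounded length with $\|\delta_k\|^2\asymp\|y_k\|^2\asymp b_k$ is regular if all ratios $b_{k+1}/b_k$ are small enough. Indeed, the first step dominates in (4.2).

**(F3)** Take two regular runs with $\sum b_k$ and all gradients $O(1)$, the first ending at zero gradient by a step with $b\gtrsim1$. Multiply $\delta$ and $y$ of that step by $1-\epsilon$. This preserves the final matrix and leaves a gradient of order $|\epsilon|$. If a scaled copy of the second run starts there, the *glued* run is regular for small $|\epsilon|$. Indeed, on intervals containing the modified step, $\Delta^\pm\gtrsim1$ and all quantities in (4.3) change by $O(|\epsilon|)$.

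**(F4)** Suppose that the first coordinate of $g_i$ is $\asymp\Gamma$, that $\|g_i\|^2+b(i,j)\lesssim\Gamma^2$, and that $\Delta^+(i,j)=O(b(i,j))$. Then the second bound in (4.3) need only be checked for the other coordinates, because $g_i^T(x_j-x_i)=O(b(i,j))$.

**Lemma 4.1** Let $e,z$ be orthonormal eigenvectors of $B_0$, with $B_0z=z/X$, $X\ge1$, and let $g_0=e$. Fix $s\in(-\beta_0,0)$. For $\zeta\ne0$ with $|\zeta|X$ small, there are two runs of two steps in the plane of $e,z$, both with $g_1=se+\zeta z$, after which $e,z$ are again eigenvectors.

1) *Charge:* $\delta_0=-e$, $g_2=s^2e$, and the eigenvalue on $z$ decreases by an amount $\asymp\zeta^2$.

2) *Turn:* $\delta_0=-2e$, $g_2=\sigma z$ with $|\sigma|\asymp|\zeta|$, and the eigenvalues on $e,z$ become $1$ and $1/X+O(\zeta^2)$.

In both cases $\delta_1\to-se$ as $\zeta X\to0$.

Proof: Let $\delta_0=-\lambda e$ and $g_2=s'e+\sigma z$. Then $b_0=\lambda(1-s)$ and

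$$h_1=\frac{s^2b_0+\zeta^2X}{(1-s)^2},\qquad B_1^{-1}g_1=\frac{s\lambda}{1-s}e+O(|\zeta|X). \tag{4.4}$$

We may prescribe $b_1>0$ through the second step length. The entries of $B_2$ are

$$\begin{aligned}e^TB_2e&=(1-s)/\lambda-s^2/h_1+(s-s')^2/b_1,\\ e^TB_2z&=-\zeta/\lambda-s\zeta/h_1+(s-s')(\zeta-\sigma)/b_1,\\ z^TB_2z&=1/X+\zeta^2/b_0-\zeta^2/h_1+(\zeta-\sigma)^2/b_1.\end{aligned}$$

For 1), take $\lambda=1$, $s'=s^2$, $\sigma=0$ and $1/b_1=(1+s/h_1)/(s-s^2)$. The mixed entry vanishes. The last entry is $1/X+\zeta^2(1+1/s+s/h_1)/(1-s)$, and $1+1/s+s/h_1\to2/s<0$.

For 2), take $\lambda=2$, $s'=0$, $s^2/b_1=s^2/h_1+(1+s)/2$ and $\sigma=\zeta b_1/(2s^2)$. The first two entries are then 1 and 0.

In both cases $b_1\to s(s-s')>0$. Hence $\delta_1\to-se$, and (4.1) holds. ∎

**Lemma 4.2** Let $\dim E\ge3$. From a matrix $A$ on $E$ with eigenvalues $\asymp1$ and a unit gradient, there is a regular run of bounded length with all $b_k,h_k\asymp1$ and bounded gradients. It ends with matrix $I$ and gradient zero, by a step with $\delta=y$.

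Proof: In coordinates in which the current matrix is $I$, a turn followed by a collinear step moves the gradient to any orthogonal line and restores the matrix. Two such moves reach any prescribed line.

Visit in this way the lines of an orthonormal eigenbasis of $A$. On each of them set the eigenvalue to 1 by (F1), taking $g_+=0$ the last time. Choose $|s|$ small, and then $|\zeta|$ small relative to it. The constants in $\|\delta_k\|^2\asymp\|y_k\|^2\asymp b_k$ do not depend on $s$, so (F2) applies. ∎

The next lemma adds one coordinate in which the gradient is constant. We identify a space $U$ with $\{0\}\oplus U\subset R\oplus U$, and denote the first basis vector by $e_0$.

**Lemma 4.3** Let $(\hat x_k,\hat g_k,\hat B_k)$ be a run in $U$, let $r\in(R\oplus U)\setminus U$, and let $T>1/\hat h_0$. Define

$$\Lambda_{k+1}=\Lambda_k+\frac1{T\hat h_k},\qquad r_{k+1}=r_k-\frac{\hat g_k}{T\hat h_k},\qquad \Lambda_1=1,\quad r_1=r.$$

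There is a *lifted* run in $R\oplus U$ with

$$g_k=r_k+\Lambda_k\hat g_k,\qquad B_k=\frac T{\Lambda_k}r_kr_k^T+\hat B_k.$$

It has $y_k=\Lambda_{k+1}\hat y_k$, and the $U$-part of $\delta_k$ is $\Lambda_{k+1}\hat\delta_k$. Whenever $\hat g_k\ne0$,

$$g_k=r_{k+1}+\Lambda_{k+1}\hat g_k,\qquad B_k^\circ=\frac T{\Lambda_{k+1}}r_{k+1}r_{k+1}^T+\hat B_k^\circ, \tag{4.5}$$

$$\frac{g_k}{h_k}=\frac T{\Lambda_k}r_k-\frac T{\Lambda_{k+1}}r_{k+1}. \tag{4.6}$$

If the given run is regular and $\Lambda_L-1$ is small enough, then $\Delta^\pm(i,j)\asymp b(i,j)$. On every interval, the oscillations of $g$ and of the $U$-part of $x$ are then at most twice those of $\hat g$ and $\hat x$.

Proof: The first formula in (4.5) follows from the definitions. We have $h_k=\Lambda_k/T+\Lambda_k^2\hat h_k=\Lambda_k\Lambda_{k+1}\hat h_k$, and expansion gives

$$\frac T{\Lambda_k}r_kr_k^T+\frac{\hat g_k\hat g_k^T}{\hat h_k}=\frac T{\Lambda_{k+1}}r_{k+1}r_{k+1}^T+\frac{g_kg_k^T}{h_k}.$$

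This proves (4.5), and multiplication by $e_0$ proves (4.6). Choose the first coordinate of $\delta_k$ so that $r_{k+1}^T\delta_k=0$. Then $a_k=\Lambda_{k+1}^2\hat a_k$ and $b_k=\Lambda_{k+1}^2\hat b_k$, and (4.1) follows.

On $i\le k<j$, the weight $\Lambda_{k+1}$ is $\Lambda_{i+1}$ plus a nonnegative combination of indicators of $\{k\ge i'\}$, of total mass at most $\Lambda_L-1$. This gives the oscillation bounds. The part of either sum (4.2) with $k\ge i'$ and $l\ge j'$, diagonal terms included, is $\hat\Delta^\pm(i',j)-\hat\Delta^\pm(i',j')$ if $i'<j'$, and $\hat\Delta^\pm(i',j)$ otherwise. Hence

$$\Delta^\pm(i,j)=\Lambda_{i+1}^2\hat\Delta^\pm(i,j)+O(\Lambda_L-1)\,\hat b(i,j).\qquad∎$$

We need two published results. By Assouad's theorem [14], the line with metric $|t-t'|^{1/2}$ embeds bi-Lipschitzly in a Euclidean space. Take the increments of this embedding at the integers, and interleave two orthogonal copies of them. For an absolute constant $n_0\ge3$ we obtain vectors $v_t\in R^{n_0}$ with

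$$v_t\perp v_{t+1},\qquad \|v_t+\dots+v_{t+N-1}\|^2\asymp N. \tag{4.7}$$

By the theorem of Bárány and Grinberg [15], any finite sequence in the unit ball of $R^q$ can be given signs such that all partial sums have norm at most $2q$.

**Lemma 4.4** Fix integers $d,q\ge0$, and let $E=R^{n_0+2d}$ and $Z=R^q$. For all large integers $K$ and all diagonal $X\succeq I$ on $Z$, there is a regular run in $E\oplus Z$, said to have *depth* $d$, with the following properties.

1) It starts from $I\oplus X^{-1}$ and a unit gradient in $E$. It ends at $I\oplus X'^{-1}$ and gradient zero, where $X'$ is diagonal and $X'_{ll}-X_{ll}\asymp K^d$. Its last step has $\delta=y\in E$ and $\|y\|\asymp1$.

2) $\sum_{k<L}1/h_k\lesssim K^{2d+4}$ and $\sum_{k<L}g_k/h_k\in E$.

3) $b(0,L)\lesssim1$, $\|g_k\|\lesssim1$, and $\|g_j-g_i\|^{10/3}\lesssim K^5b(i,j)$.

Proof: We use induction on $d$, for all $q$ simultaneously.

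*Depth zero.* Fix a small $s<0$. For each axis of $Z$, perform two successive charges, scaled to the current gradient. In the first take $\zeta=\zeta_0/X_{ll}$, with a small constant $\zeta_0$. By (4.4) and the intermediate value theorem, the parameter of the second can be chosen asymptotic to $-s^2\zeta$ so that the two $Z$-components of $g_k/h_k$ cancel. Each $X_{ll}$ increases by an amount $\asymp\zeta_0^2$. Finish with the step $\delta=y=-g$. The run is regular by (F2), and all $b_k,h_k\asymp1$. Thus 1)–3) hold.

*Cycles.* Suppose that the lemma holds at depth $d'$. Let $U=F\oplus Z$ with $\dim F>n_0+2d'$. Let $v,v'\in F$ be orthogonal, with $\|v\|\asymp\|v'\|$, and put

$$z=v'/\|v'\|,\qquad \zeta=K^{-(3d'+4)/2}.$$

Fix a small $\epsilon>0$ and a sign. Starting in $U$ from the matrix $I\oplus X^{-1}$ and the gradient $-v\pm\epsilon v$, take the *long step* $\delta=y=v$. The matrix is unchanged, and the gradient becomes $\pm\epsilon v$.

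Continue with a *cluster*, scaled by $\pm\epsilon\|v\|$. It consists of a run of depth $d'$, glued to a turn towards $z$ with parameter $\zeta$. For this run we choose the space $E$ inside $F$, containing $v$ and orthogonal to $z$, and we use $Z\oplus Rz$ in place of $Z$. Before the turn, the eigenvalue on $z$ is $\asymp K^{-d'}$, so Lemma 4.1 applies for large $K$.

By (F3), the long step and the cluster form a regular run. Lift it with

$$T=CK^{2d'+4}/\|v\|^2,$$

where $C=C(\epsilon)$ is so large that $\Lambda_L-1$ is small. This is possible by 2). From now on, $o(1)$ refers to $K\to\infty$ with $\epsilon$ fixed. Constants may depend on $\epsilon$, except those in (4.3) and in terms written $O(\epsilon)$ or $O(\epsilon^2)$.

At the end of the cluster $T\hat h_L\asymp1$, so $\Lambda_{L+1}\asymp1$. By (4.5),

$$g_L=\tilde r+\sigma z,\qquad B_L^\circ=\tilde T\tilde r\tilde r^T+A^\circ,\qquad A^\circ=(I\oplus X'^{-1})-zz^T,$$

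with $\tilde T\asymp T$ and $|\sigma|\asymp\zeta\|v\|$.

Suppose that the next cycle requires the initial gradient $\gamma z$ in $U$, where $|\gamma|\asymp\|v\|$, and the lifting constant $T'\gtrsim\|v\|^{-2}$. Put

$$\eta=\frac\sigma{\gamma-\sigma},\qquad b=\frac{\eta^2}{(1+\eta)^2T'}.$$

Take the *short step* $\delta\perp\tilde r$ with $U$-part $-(b/\sigma)z$, and let $g_+=(1+\eta)\tilde r$. Then $B_L^\circ\delta=0$, $g_+^T\delta=0$ and $a=y^T\delta=b$. The vector $r'=g_+-\gamma z$ equals $(1+\eta)y/\eta$. Therefore

$$B_+=\tilde T\tilde r\tilde r^T+T'r'r'^T+A^\circ,\qquad B_+^\circ=T'r'r'^T+A^\circ.$$

By (4.5) with $k=0$, this is exactly the state from which the next lifted run starts. A *cycle* consists of the lifted long step, the lifted cluster and the short step.

Suppose that the gradients have norm $\lesssim\Gamma$ and first coordinate $\asymp\Gamma\gtrsim\|v\|$. Then the lifted run is regular by (F4), and the short step satisfies

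$$|\eta|\asymp\zeta,\qquad \|y\|\lesssim\zeta\Gamma,\qquad \|\delta\|^2\lesssim b\asymp\zeta^2/T'. \tag{4.8}$$

The sum of $1/h_k$ over the points produced by a cycle is $O(T)$. If $r$ has no $Z$-component, then by 2) neither has $r'$. By (4.6), the same holds for the sum of $g_k/h_k$ over the cycle.

*The induction step.* Let $d\ge1$, $E=R\oplus F$ and $\Gamma=\sqrt K$. Use the vectors (4.7), placed in $F$, as the long steps of cycles $t=0,\dots,K-1$. Give cycle $t$ the depth $\min\{t,d-1\}$. Finish with the lifted long step $v_K$, leaving $\hat g=0$ and using the preceding value of $T$. Start with a gradient $\Gamma e_0+O(1)$, specified below.

Since $\sum|\eta|\lesssim K^{-1}$, the first coordinate of the gradient remains $(1+o(1))\Gamma$. Changing the sign of one cluster reverses its increments of $g$ and of the $U$-part of $x$. It does not affect these increments in any other cluster. By [15], we can choose the signs so that the sums of cluster increments over all intervals are $O(\epsilon)$. Together with (4.7), this gives $\|g_k\|\lesssim\Gamma$. By (4.8), the short steps have $\sum(\|y\|+\|\delta\|)\lesssim K^{-1/2}$.

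Consider an interval containing $N\ge1$ long steps, so that $b(i,j)\asymp N$. The contributions to (4.2) are as follows.

- The first coordinate contributes $o(N)$. Only short steps change this coordinate of $g$, and this coordinate of $x$ oscillates by $O(1)$ in each cycle.
- In $U$, pairs of long steps contribute $\frac12\|\sum v_t\|^2\asymp N$.
- Pairs with exactly one long step contribute $O(\epsilon)N$, because all interval sums of the other increments are $O(\epsilon)$.
- The remaining steps form $O(N)$ blocks, each a part of a cluster or a short step. Each block contributes $O(\epsilon^2)$ internally, and $O(\epsilon^2)$ against the sum of the earlier blocks.

Hence $\Delta^\pm\asymp N$ for small $\epsilon$. The bound on $\|x_j-x_i\|$ follows from (4.7) and (F4).

An interval without long steps lies in one cluster, or is a single short step, or is a final part of a cluster followed by a short step. The first two cases have been treated. In the third, the last step of the cluster has $b\asymp1$, and the short step changes the quantities in (4.3) by $o(1)$. Thus the chain of cycles is regular.

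We next prefix a step with index $-1$. Let $\chi=1/\beta_0-1$. In the first lift choose $r$ so that $r_0=\Gamma e_0-\beta_0\Lambda_0\hat g_0$. Start from $I\oplus X^{-1}$ and $g_{-1}=(\Gamma/\beta_0)e_0$, and take

$$y_{-1}=-\chi r_0,\qquad b_{-1}=\chi^2\Lambda_0/T\asymp K^{-4},\qquad \delta_{-1}=-\frac{b_{-1}}{\chi\Gamma}e_0.$$

This step satisfies (4.1) and produces the required $g_0$ and $B_0$. For $j\ge1$ it changes $\Delta^-(0,j)$ by $O(b_{-1})$, and it adds $b_{-1}/2-\chi r_0^T(x_j-x_0)$ to $\Delta^+(0,j)$. Since $r_0=g_1+O(\epsilon)$ and $r_0^T\delta_0=o(1)$,

$$-r_0^T(x_j-x_0)=\Delta^+(1,j)+(f_1-f_j)+O(\epsilon)\,b(0,j).$$

The first two terms are nonnegative and $O(b(0,j))$. So regularity is preserved for small $\epsilon$.

Now scale the run by $\beta_0/\Gamma$. Its initial gradient becomes $e_0$, and $\sum b_k\lesssim1$. At its end $g\in E$, and $B^\circ$ equals $I\oplus X'^{-1}$ on $U$ and vanishes on $e_0$. Append the step $\delta=-C'e_0$, $y=-g$, with a large constant $C'$. Its value of $b$ is proportional to $C'$. Its cross terms in (4.2) are $y^T(x-x_i)=O(1)$, independently of $C'$, and $\delta^T(g-g_i)$, which lies between $-o(1)$ and $O(C')$. The run therefore stays regular. The matrix is now block diagonal, with eigenvalues $\asymp1$ on $E$. Glue on the run of Lemma 4.2.

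It remains to check 1)–3). All but $d-1$ of the $K$ cycles have depth $d-1$, so $X'_{ll}-X_{ll}\asymp K^d$. This gives 1).

Before scaling, the cycles give $\sum1/h_k\lesssim K\cdot K^{2d+2}$, and scaling multiplies this by $O(K)$. The $Z$-components of $g_k/h_k$ cancel in every cycle. This gives 2).

The last bound in 3) is immediate when $b(i,j)\gtrsim K^{-5}$ after scaling. This covers all intervals except those inside one cluster and the single short steps. Inside a cluster, the bound follows from the induction hypothesis and Lemma 4.3. For a short step after a cluster of depth $d'$ we have $T'\lesssim K^{2d'+6}$. Before scaling, (4.8) gives

$$\frac{\|y\|^{10/3}}b\lesssim\zeta^{4/3}\Gamma^{10/3}T'\lesssim K^{-2d'-8/3}\,K^{5/3}\,K^{2d'+6}=K^5,$$

and scaling decreases this ratio. ∎

The following lemma is a form of the convex extension theorem of Azagra and Mudarra [16]. We include a short proof.

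**Lemma 4.5** Let the data $(x_k,f_k,g_k)$ be bounded. Suppose that for some $c>0$ and all $i,j$,

$$f_j-f_i-g_i^T(x_j-x_i)\ge c\big(\|x_j-x_i\|^2+\|g_j-g_i\|^{2+p}\big).$$

Then there is a uniformly convex $f$, with gradient $\nu$-Hölder on bounded sets, such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

Proof: Put $\bar f_k=f_k-\frac c2\|x_k\|^2$ and $\bar g_k=g_k-cx_k$. By boundedness, there is $c'>0$ with $\bar f_j-\bar f_i-\bar g_i^T(x_j-x_i)\ge c'\|\bar g_j-\bar g_i\|^{2+p}$. Define the finite convex function

$$\psi(v)=\sup_k\{x_k^Tv-\bar f_k+c'\|v-\bar g_k\|^{2+p}\}.$$

At $v=\bar g_i$ the supremum is attained by $k=i$, so $x_i\in\partial\psi(\bar g_i)$. Clarkson's inequality gives

$$\psi\big(\tfrac{v+v'}2\big)\le\tfrac12\psi(v)+\tfrac12\psi(v')-c'\big\|\tfrac{v-v'}2\big\|^{2+p}.$$

Hence $\|x-x'\|\gtrsim\|v-v'\|^{1/\nu}$ whenever $x\in\partial\psi(v)$ and $x'\in\partial\psi(v')$. The conjugate $\psi^*$ is finite, because $\psi$ grows superlinearly. It therefore has a $\nu$-Hölder gradient, with $\psi^*(x_i)=\bar f_i$ and $\nabla\psi^*(x_i)=\bar g_i$. Take $f=\psi^*+\frac c2\|\cdot\|^2$. ∎

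**Theorem 4.6** There is an absolute constant $C_0$ with the following property. Let $0<\nu<3/7$ and $n\ge C_0/(3-7\nu)$, and let $\alpha,\beta,\theta_1,\theta_2,\theta_3$ be any admissible parameters. There are a uniformly convex function on $R^n$, with gradient $\nu$-Hölder on bounded sets, and a sequence of the algorithms (I) that converges to a nonstationary point. This sequence has $B_1=I$, $\Phi_k=0$ and $Q_k=(\theta_1+\theta_2)b_k$ given by (1.2), and all its steps satisfy the strong Wolfe conditions.

Proof: Since $p>4/3$, we can choose an integer $d\ge2$ with $d=O(1/(3-7\nu))$ and

$$p(3d+4)/2\ge2d+12. \tag{4.9}$$

Take $\dim F=n_0+2d+1$ and $Z=\{0\}$. In $R\oplus F$, join infinitely many cycles of depth $d$, starting from $r=e_0$. Index them by $t\ge t_0$, with $t_0$ large. Cycle $t$ has $K_t=2^t$ and the sign $+$. Its long step $v_t$ has length $K_t^{-4}$ and points alternately along two fixed orthonormal vectors. Then

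$$T_t\asymp K_t^{2d+12},\qquad \zeta_t=K_t^{-(3d+4)/2}=o(\|v_t\|).$$

The increments of the cycles decrease geometrically. So $g_k$ stays close to $e_0$, (4.8) holds with $\Gamma=1$, and $x_k$ and $f_k$ converge.

Consider an interval whose first long step is $v_t$. The oscillations of all its clusters and short steps, in $g$ and in the $F$-part of $x$, sum to $O(\epsilon)\|v_t\|$. The first coordinate contributes $o(\|v_t\|^2)$ to (4.2). Consequently

$$\Delta^\pm=\tfrac12\Big\|\sum v_{t'}\Big\|^2+O(\epsilon)\|v_t\|^2\asymp\|v_t\|^2,$$

where the sum is over the long steps of the interval. The increments of $x$ and $g$ are $O(\|v_t\|)$, so the inequality of Lemma 4.5 holds for both orders of the endpoints.

Intervals without long steps satisfy (4.3), as in the proof of Lemma 4.4. It remains to bound their gradient increments.

- Inside a cluster, property 3) and scaling give $\|g_j-g_i\|^{10/3}\lesssim K_t^5\|v_t\|^{4/3}b(i,j)\lesssim b(i,j)$. This suffices because $2+p>10/3$.
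- For a final part of a cluster followed by a short step, $\|g_j-g_i\|^2\lesssim\|v_t\|^2\lesssim b(i,j)$.
- For a single short step, (4.8) and (4.9) give $\|y\|^{2+p}/b\lesssim\zeta_t^pT_{t+1}\lesssim1$.

Lemma 4.5 now provides $f$. The run is a BFGS sequence for $f$ with strong Wolfe steps, and the gradient at its limit is close to $e_0$.

By construction $R_k=b_k/2$. Hence $\gamma_k=0$ and $Q_k=(\theta_1+\theta_2)b_k$, and the matrices $(\theta_1+\theta_2)B_k$ satisfy (2.1) with $\Phi_k=0$. The dimension is $n_0+2d+2$. For larger $n$, add a separate quadratic in the extra variables, start them at zero and use a block diagonal initial matrix. Finally, a linear change of variables makes the initial matrix equal to $I$. ∎

Like Theorem 3.3, this theorem concerns all step lengths allowed by the stated conditions, rather than a particular line search routine. Together the two theorems show that the dimension-free threshold for the class with $Q_k\asymp b_k$ is exactly $3/7$ under the strong Wolfe conditions. Under the ordinary Wolfe conditions it lies between $3/7$ and $1/\sqrt5$.
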